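\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib,bm,booktabs}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PR}{\mathrm{Pr}}
\newcommand{\heading}[1]{\begin{center}{\bfseries #1}\end{center}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\title{Consistent Bayes factors for two-way ANOVA need priors\\ that depend on the design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two-way ANOVA with $p\to\infty$ levels, we show that no prior on the effects chosen
independently of the cell counts is model selection consistent for all effects that $F$ tests
detect. This holds for proper and improper priors and for any prior model probabilities,
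already with two columns and one to three observations per cell. Such priors need
noncentralities of order $p$, and this order is sharp, whereas a closed-form Bayes factor whose
prior uses the design matches the $F$ tests. For proper priors and weakly unbalanced designs,
we find the exact boundary of the unavoidable inconsistency region among local alternatives,
and priors that attain it.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The subject of this paper is the choice among ANOVA models by posterior probability when a
factor has many levels. We observe independent variables
\begin{equation}\label{eq:model}
 y_{ijl}=\mu+\alpha_i+\beta_j+\epsilon_{ijl},\quad \epsilon_{ijl}\sim N(0,\sigma^2)
 \qquad(i\le p,\ j\le q,\ l\le r_{ij}),
\end{equation}
where $\sum_i\alpha_i=\sum_j\beta_j=0$ and all parameters are unknown. The array of cell counts
$r_{ij}\ge1$ is the \emph{design}. Let $n=\sum_{ij}r_{ij}$ and $\bar r=n/(pq)$. Four models compete:
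\[
 \M_1:\ \bm\alpha=\bm0,\ \bm\beta=\bm0,\qquad \M_A:\ \bm\beta=\bm0,\qquad
 \M_B:\ \bm\alpha=\bm0,\qquad \M_{A+B}:\ \mbox{no restriction}.
\]
Throughout, $2\le q\le p$ and $p\to\infty$, while $q$ and the cell counts may or may not grow.
The sizes of the two effects are measured by the noncentralities $\lambda_A$ and $\lambda_B$ of
their $F$ tests. These tests find the true model once $\lambda_A/\sqrt p\to\infty$ and
$\lambda_B/\sqrt q\to\infty$ for the effects that are present, and these rates cannot be
improved \citep{Baraud}.

Bayesian criteria often need much more. \cite{Stone} showed that BIC is inconsistent in one-way
ANOVA with bounded replication. \cite{Maruyama} looked for a Bayes factor that behaves well
however the numbers of levels and replicates grow. His closed-form Bayes factor still misses a
one-way effect when $\lim\lambda_A/n<\bar r^{1/(\bar r-1)}-1$, where $\bar r$ is the mean group
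size, and it has a similar inconsistency region in two-way ANOVA with proportional cell counts.
\cite{Moreno}, \cite{WangSun} and \cite{WangMaruyama} found such regions for intrinsic priors,
unbalanced one-way designs and nonnested models. In the one-way problem with known variance the
region can be removed, by a scale mixture of normal priors with full support
\citep{BGM,PenaBerger}. These results concern particular families of priors. They leave open
whether an inconsistency region is always due to a poor choice of prior.

We show that with two factors it is not. The deciding property is whether the prior depends on
the design. The $g$-prior of \cite{Zellner} does, as does the recent prior of \cite{KowalLee}.
A subjective prior fixed before the observations are allocated does not, and neither do the
hierarchical priors of \cite{Gelman} or the widely used default priors of \cite{Rouder}. We call
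such priors \emph{design-free}. Our results are as follows.
\begin{enumerate}
\item On the designs with $r\le r_{ij}\le3r$, \emph{every} design-free prior is inconsistent,
even if each effect that is present has noncentrality at least $p/3000$. The only assumption is
a mild one on the prior of $(\mu,\sigma^2)$ in $\M_1$. The order $p$ is sharp
(Theorem \ref{thm:main}).
\item A design-dependent prior gives a closed-form Bayes factor that is consistent on all
designs at the rates $\sqrt p$ and $\sqrt q$ (Theorem \ref{thm:dep}).
\item If the correlation between the factors is at most a small number $\rho$, a proper
design-free prior can detect local alternatives with $\lambda_A\ge a^2p$ and
$\lambda_B\ge b^2\rho^2p$ when $b>\psi(a)$, and cannot when $b<\psi(a)$. The function $\psi$ is
explicit (Theorem \ref{thm:exact}).
\end{enumerate}

For normal shrinkage priors, the source of the difficulty is well known. Shrinking many nuisance
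effects biases the estimate of a coefficient whose regressor is correlated with them, and letting
the prior depend on the regressor removes the bias \citep{Mundlak,ChamberlainMoreira,Hahn,Linero}.
See also \cite{ArellanoBonhomme} for nonlinear panel models. For estimating $\bm\beta$ in
\eqref{eq:model}, a flat prior already removes the bias. The new point is that no design-free
remedy exists for model selection.

The closest results that cover arbitrary priors are the estimation results of
\cite{RobinsRitov} and \cite{Ritov}. In the example of Robins and Ritov the design drops out of
the likelihood, and every method based on the likelihood fails. Here the likelihood contains all
that is needed, since $F$ tests are likelihood ratio tests. The loss comes from integrating it
against a fixed measure.

Section \ref{sec:BF} gives a canonical form of the model and describes the priors.
Section \ref{sec:consistency} contains the first two results and Section \ref{sec:exact} the
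third. The proofs are in the Appendix.

\section{Bayes factors for two-way ANOVA}
\label{sec:BF}
\subsection{Re-parameterized ANOVA}
For $\gamma=1,A,B,A+B$, the mean space of $\M_\gamma$ has dimension $d_\gamma=1,p,q,p+q-1$.
Let $W_\gamma$ be the residual sum of squares, $\nu_\gamma=n-d_\gamma$ and $\nu=\nu_{A+B}$.
Since $n\ge pq$,
\begin{equation}\label{eq:nu}
 \nu_\gamma/n\ge(1-1/p)(1-1/q)\ge 1/2-o(1).
\end{equation}
The noncentralities $\lambda_A$ and $\lambda_B$ are the squared distances from $E[\bm y]/\sigma$
to the mean spaces of $\M_B$ and $\M_A$, respectively.

A design has \emph{equal margins} if every row total is $n/p$ and every column total is $n/q$.
For such a design put
\begin{gather*}
 \theta_i=\sqrt{n/p}\,(\mu+\alpha_i),\qquad \eta_j=\sqrt{n/q}\,\beta_j,\qquad
 C_{ij}=\frac{r_{ij}-\bar r}{\bar r\sqrt{pq}},\\
 z_i=\sqrt{n/p}\;\bar y_{i\cdot\cdot},\qquad
 t_j=\sqrt{q/n}\sum_{il}(y_{ijl}-\bar y_{i\cdot\cdot}),\qquad
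 R=\sum_{ijl}(y_{ijl}-\bar y_{i\cdot\cdot})^2 .
\end{gather*}
The vectors $\bm\eta$ and $\bm t$ lie in the orthogonal complement of $\bm1_q$, which we identify
with $\mathbb R^{q-1}$. We have $\bm C'\bm1_p=\bm0$, and the operator norm $\|\bm C\|<1$ is the
largest canonical correlation between the factors. Expanding the square shows that the likelihood
is $(2\pi\sigma^2)^{-n/2}\exp\{-Q/(2\sigma^2)\}$, where
\begin{equation}\label{eq:Q}
 Q=R+\|\bm z-\bm\theta\|^2+\|\bm\eta\|^2-2\bm\eta'\{\bm t+\bm C'(\bm z-\bm\theta)\}.
\end{equation}
Let $\bm G=\bm I-\bm C'\bm C$. The following three statistics are independent:
\begin{equation}\label{eq:dist}
 \bm z\sim N_p(\bm\theta+\bm C\bm\eta,\sigma^2\bm I),\qquad
 \bm t\sim N_{q-1}(\bm G\bm\eta,\sigma^2\bm G),\qquad
 R-\bm t'\bm G^{-1}\bm t\sim\sigma^2\chi^2_\nu .
\end{equation}
A tilde denotes centering of a $p$-vector, and $\bar y$ is the grand mean. Then
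$\|\bm z-\bm\theta\|^2=n(\bar y-\mu)^2+\|\tilde{\bm z}-\tilde{\bm\theta}\|^2$ and
\begin{equation}\label{eq:lambda}
 \sigma^2\lambda_A=\|\tilde{\bm\theta}\|^2-\|\bm C'\bm\theta\|^2,\qquad
 \sigma^2\lambda_B=\bm\eta'\bm G\bm\eta .
\end{equation}

\subsection{Priors and the Bayes factor}
\label{subsec:priors}
By a \emph{prior} we mean four $\sigma$-finite measures $\Pi_\gamma$, one on the parameters
$(\mu,\bm\alpha,\bm\beta,\sigma^2)$ of each model. The prior model probabilities are absorbed
into these measures. Let $m_\gamma$ be the integral of the likelihood with respect to
$\Pi_\gamma$. Then $m_\gamma/m_{\gamma'}$ is the Bayes factor times the prior odds, and
\[
 \PR(\M_\gamma|\bm y)=m_\gamma/(m_1+m_A+m_B+m_{A+B}).
\]
We set this to zero if the denominator is $0$ or $\infty$. The prior may change with $p$ and $q$.

Our one standing assumption concerns the null model. We assume that $\Pi_1$ has a positive
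continuous density in $(\mu,\sigma^2)$, the same for all $p$, which is at most
$K(\sigma^K+\sigma^{-K})$ for some $K$. The usual density $\sigma^{-2}$ qualifies, and so does a
normal--inverse gamma density. The other three measures are arbitrary.

A prior is \emph{design-free on a class $\D$} of $p\times q$ designs if the same four measures
are used for every design in $\D$. It may still be tailored to the class. A prior is
\emph{proper} if
\begin{equation}\label{eq:proper}
 \Pi_\gamma=\omega_\gamma\,\Pi_1(d\mu,d\sigma^2)\,P_\gamma(d\bm\alpha,d\bm\beta|\mu,\sigma^2),
 \qquad \log\omega_\gamma=o(p),
\end{equation}
where the $P_\gamma$ are probability kernels. Equal prior model probabilities correspond to
$\omega_\gamma=1$.

For comparison we define one design-dependent prior. Give $(\mu,\sigma^2)$ the density
$\sigma^{-2}$ in every model. For $\gamma\ne1$, give the effects Zellner's $g$-prior based on the
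centered model matrix. As in \cite{Maruyama} and \cite{MaruyamaGeorge}, give $g$ a Pearson
Type VI density,
\[
 g^{\tau-1}(1+g)^{-\nu_\gamma/2}/\mathrm{B}(\tau,\nu_\gamma/2-\tau).
\]
Those papers recommend $\tau$ close to $\nu_\gamma/2$. We take a smaller value common to all
models, $\tau=n/M$, where $M\to\infty$ slowly. The Bayes factor against $\M_1$ given $g$ is
$(1+g)^{\nu_\gamma/2}(1+gW_\gamma/W_1)^{-\nu_1/2}$, and integrating over $g$ gives
\[
 \mathrm{BF}_{\gamma:1}=\frac{\mathrm{B}(\tau,\nu_1/2-\tau)}{\mathrm{B}(\tau,\nu_\gamma/2-\tau)}
 \left(\frac{W_\gamma}{W_1}\right)^{-\tau}.
\]
Let $\delta_\gamma=0,\sqrt p,\sqrt q,\sqrt p+\sqrt q$ for $\gamma=1,A,B,A+B$. Take prior model
probabilities proportional to
$\mathrm{B}(\tau,\nu_\gamma/2-\tau)\,\nu_\gamma^\tau\,e^{-M\delta_\gamma}$. Then
\begin{equation}\label{eq:closed}
 \PR(\M_\gamma|\bm y)\propto(W_\gamma/\nu_\gamma)^{-n/M}e^{-M\delta_\gamma},
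\end{equation}
which is a penalized version of the classical adjusted $R^2$ rule.

\section{Model selection consistency}
\label{sec:consistency}
Fix a class $\D$ of designs and positive thresholds $L_A,L_B$, all depending on $p$. A parameter
of $\M_\gamma$ is \emph{separated} if $\lambda_A\ge L_A$ in case $\gamma$ contains $A$, and
$\lambda_B\ge L_B$ in case $\gamma$ contains $B$. A prior is \emph{consistent at $(L_A,L_B)$ on
$\D$} if, for each $\gamma$,
\begin{equation}\label{eq:cons}
 \PR(\M_\gamma|\bm y)\to1\quad\mbox{in probability},
\end{equation}
uniformly over the designs in $\D$ and the separated parameters of $\M_\gamma$. Equivalently,
\eqref{eq:cons} holds along every sequence of such designs and parameters.

The prior is \emph{locally consistent} if this is true, for each fixed $K$, after restriction to
the parameters with $|\mu|+|\log\sigma|+(\lambda_A+\lambda_B)/p\le K$. Our negative results
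exclude even this weaker property.

\begin{thm}\label{thm:dep}
Assume $L_A/\sqrt p\to\infty$ and $L_B/\sqrt q\to\infty$. Let $M\to\infty$ with
$M^2=o(\min\{L_A/\sqrt p,\,L_B/\sqrt q,\,\sqrt p\})$. Then the prior leading to \eqref{eq:closed}
is proper, and it is consistent at $(L_A,L_B)$ on the class of all designs.
\end{thm}
\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

The main theorem says that design-free priors fall far short of this. For an integer $r\ge1$,
which may depend on $p$, let $\D(r)$ be the class of designs with $r\le r_{ij}\le3r$. Let
$\D^*(r)$ be the subclass with equal margins and $n=2rpq$.

\begin{thm}\label{thm:main}
Let $p\to\infty$, with arbitrary $2\le q\le p$ and $r\ge1$.
\begin{enumerate}
\item\label{main1} No prior that is design-free on $\D(r)$ is locally consistent at
$(p/3000,\,p/3000)$ on $\D(r)$.
\item\label{main2} For proper priors, the same is true with $\D^*(r)$ in place of $\D(r)$.
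\item\label{main3} There is an absolute constant $K_0$ such that some prior that is design-free
on $\D(r)$ is consistent at $(K_0p,\,K_0p)$ on $\D(r)$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

\begin{remark}
We comment on the meaning of Theorem \ref{thm:main}.
\begin{enumerate}
\item If $q$ and $r$ are fixed, then $n\asymp p$. The failure therefore occurs although
$\lambda/n$ stays away from zero for each effect that is present, so it is an inconsistency in
the sense of \cite{Stone} and \cite{Maruyama}. At these parameters, $F$ tests with suitable
critical values err with probability exponentially small in $n$. We have not optimized the
constant $3000$.
\item By part \ref{main2}, it does not help a proper prior to depend on $n$ and on all row and
column totals. It must depend on the interior of the table of counts.
\item Adding further candidates, such as the model with interaction, does not help either.
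Consistency in a larger family implies \eqref{eq:cons} for our four models.
\item The proof has two ideas. First, $m_A$ does not involve $\bm C$ or $\bm t$. Three data sets
from three designs, only one of which shows a column effect, can therefore share the same $m_A$.
Comparing them shows that a consistent prior can hardly shrink the row effects. Second, a marginal
density that does not shrink is almost flat over a large set. If it is also high enough to detect
small row effects, it has too much total mass. In fact, a design-free prior that is locally
consistent at $(p/3000,p/3000)$ on $\D^*(r)$ prefers $\M_{A+B}$ to $\M_1$ by a factor $e^{p/100}$
when it is given pure noise from the balanced design $r_{ij}\equiv r$.
\end{enumerate}
\end{remark}

\section{The exact inconsistency region}
\label{sec:exact}
We now ask how much is lost when the design is nearly balanced. For an integer $\bar r$, let
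$\mathcal E(\bar r,\rho)$ be the class of designs with equal margins, $n=\bar rpq$ and
$\|\bm C\|\le\rho$.

\subsection{The boundary and the priors}
\label{subsec:opt}
For $s>0$ define
\[
 \kappa(s)=\max_{g\ge0}\Big\{\log(1+g)-\frac{g}{1+g}-s^2g\Big\},\qquad u(s)=s+\sqrt{\kappa(s)} .
\]
The function $\kappa$ is continuous and tends to infinity as $s\to0$. It is positive exactly
when $s<s_*$, where
\[
 s_*^2=\max_{g>0}\frac1g\Big\{\log(1+g)-\frac g{1+g}\Big\},\qquad s_*\doteq0.465 .
\]
The boundary is
\begin{equation}\label{eq:psi}
 \psi(a)=2\sup\{s\in(0,s_*):u(s)\ge a\},\qquad a>0 .
\end{equation}
For $s<s_*$, write the maximizer in the definition of $\kappa(s)$ as $g=x^2$ with $x>0$.
The first-order condition gives
\begin{equation}\label{eq:param}
 s=x/(1+x^2),\qquad \kappa(s)=\log(1+x^2)-2sx+s^2<(x-s)^2 .
\end{equation}
Since $x-s=sx^2$, we get $u'(s)=1-sx^2/\sqrt{\kappa(s)}<0$. Thus $\psi(a)=2s_*$ for $a\le s_*$,
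and $\psi(a)=2u^{-1}(a)$ for $a>s_*$. Also $\psi(a)\sim2e^{-1-a^2/2}$ as $a\to\infty$.
Table \ref{tab:psi} gives some values.

\begin{table}[ht]
\centering
\caption{The boundary $b=\psi(a)$}\label{tab:psi}
\begin{tabular}{ccccccc}\toprule
$a$ & $\le0.465$ & 0.81 & 1.07 & 1.34 & 1.72 & 2.05\\
$\psi(a)$ & 0.93 & 0.80 & 0.60 & 0.40 & 0.20 & 0.10\\ \bottomrule
\end{tabular}
\end{table}

Given $b>\psi(a)$, we construct a prior as follows. The four models are equally probable, and
$(\mu,\sigma^2)$ has density $\sigma^{-2}$. The effects that are present are independent given
$\sigma$, with
\[
 \tilde{\bm\theta}\,|\,g,\sigma\sim N_{p-1}(\bm0,g\sigma^2\bm I),\qquad
 \bm\eta/\sigma\ \mbox{uniform on the sphere of radius }\varrho=b\rho\sqrt p .
\]
The prior of $g$ is built from the density
\begin{equation}\label{eq:gig}
 \pi_s(g)\propto(1+g)^{(p-1)/2}\exp\Big\{-\frac p2\Big(s^2g+\frac g{1+g}\Big)\Big\},\qquad g>0 .
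\end{equation}
\begin{enumerate}
\item[(I)] If $\psi(a)<2s_*$, choose $s$ with $\psi(a)<2s<\min(b,2s_*)$, so that $u(s)<a$.
Let $g\sim\pi_s$.
\item[(II)] If $\psi(a)=2s_*$, choose $s<s_*$ and $0<g_0<\min(a^2,1)$ with
$u(s)/(1-\sqrt{g_0})<b/2$. Let $g\sim\pi_s$ or $g=g_0$, each with probability $1/2$.
\end{enumerate}
The density \eqref{eq:gig} caps the total amount of shrinkage, in the manner of the limited
translation rules of \cite{EfronMorris}.

\subsection{Consistency}
\begin{thm}\label{thm:exact}
Let $q$ be fixed, and assume $\rho\to0$, $\bar r\rho\to\infty$ and $p\rho^2\to\infty$.
Let $a,b>0$ be fixed.
\begin{enumerate}
\item\label{ex1} If $b<\psi(a)$, no proper prior that is design-free on $\mathcal E(\bar r,\rho)$
is locally consistent at $(a^2p,\,b^2\rho^2p)$ on $\mathcal E(\bar r,\rho)$.
\item\label{ex2} If $b>\psi(a)$, the proper design-free prior of Section \ref{subsec:opt} is
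locally consistent at $(a^2p,\,b^2\rho^2p)$ on $\mathcal E(\bar r,\rho)$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:C}.
\end{proof}

\begin{remark}
For fixed $q$, the prior of Theorem \ref{thm:dep} needs only $L_B\to\infty$. A proper
design-free prior with $L_A\le s_*^2p\doteq0.216\,p$ needs $L_B$ to be asymptotically at least
$4s_*^2\rho^2p\doteq0.865\,\rho^2p$, however large $\bar r$ is. Raising $L_A$ to a larger multiple
of $p$ lowers this constant, but never to zero. The theorem does not decide the case $b=\psi(a)$,
and part \ref{ex2} makes no claim about effects with $\lambda/p\to\infty$.
\end{remark}

\appendix
\section{Proof of Theorem \ref{thm:dep}}
\label{app:A}
For $v\asymp n$, the derivative of $\log\{v^\tau\Gamma(v/2-\tau)/\Gamma(v/2)\}$ in $v$ is
$O(\tau/n)=O(1/M)$. By \eqref{eq:nu}, the log prior odds are therefore $O(p/M+M\sqrt p)=o(p)$,
and the prior is proper.

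Take any sequence of designs and separated parameters. It suffices to compare the nested pairs
$\M_\gamma\subset\M_{\gamma'}$ in which one of the two is the true model, together with the pair
$(B,A+B)$ under $\M_A$ and the pair $(A,A+B)$ under $\M_B$. In each of these pairs the larger
model contains the true mean, and one of two cases occurs:
\begin{enumerate}
\item[(a)] none of the added factors has an effect;
\item[(b)] all of the added factors have an effect.
\end{enumerate}
We must show that $m_{\gamma'}/m_\gamma$ tends to $0$ in case (a) and to $\infty$ in case (b).

Let $d=d_{\gamma'}-d_\gamma$, let $F$ be the $F$ statistic of the pair, and let $\lambda$ be its
noncentrality. Then $\lambda=0$ in case (a), and $\lambda/(M^2\sqrt d)\to\infty$ in case (b).
In both cases, Chebyshev's inequality and \eqref{eq:nu} give
$U:=d(F-1)=\lambda\{1+o_P(1)\}+O_P(\sqrt d)$. By \eqref{eq:closed},
\[
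 \log\frac{m_{\gamma'}}{m_\gamma}=\frac nM\log\Big(1+\frac U{\nu_\gamma}\Big)
 -M(\delta_{\gamma'}-\delta_\gamma),\qquad \delta_{\gamma'}-\delta_\gamma\asymp\sqrt d .
\]
In case (a) the first term is at most $O_P(\sqrt d/M)$, so the difference tends to $-\infty$.
In case (b), for every fixed $K$ we have $U\ge KM^2\sqrt d$ with probability tending to one.
Since $M^2\sqrt d=o(n)$, the first term is then at least $KM\sqrt d/2$, and the difference tends
to $+\infty$. \qed

\section{Proof of Theorem \ref{thm:main}}
\label{app:B}
We write ``w.h.p.'' for ``with probability tending to one''. In the two preparations, the prior is
design-free and locally consistent at $(L_A,L_B)$ on some class $\D$. We use designs in $\D$ with
equal margins, a common $n\ge2pq$, and $\bm C=\bm c\bm w'$ for a non-random unit vector $\bm w$.
By \eqref{eq:Q}, the marginals that we need are functions
\[
 m_{A+B}(\bm z,\bm t,R;\bm c),\qquad m_A(\bm z,R),\qquad m_1(\bm z,R).
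\]

\heading{preparation: random part}
The first lemma lets us apply consistency to artificial data, which we can then couple across
designs.

\begin{lem}\label{lem:art}
Let $V$ be a constant, and let $0\le T=O(\sqrt p)$ and $\bar R=n+O(p)$ be non-random. Let
$(\bm\xi,\bm c)$, $\bm Z\sim N_p(\bm0,\bm I)$ and $\bm\zeta\sim N_{q-1}(\bm0,\bm I)$ be
independent, where $\|\bm\xi\|^2=O_P(p)$ and $\|\bm c\|\le1/2$ is non-random. Let
$R=\bar R+O_P(\sqrt n)$ have a conditional density, given these variables, that is uniformly
$O(n^{-1/2})$. Put
\[
 \bm z=\bm\xi+\sqrt V\bm Z,\qquad \bm t=T\bm w+\bm\zeta,\qquad
 T^*=\frac{T}{1-\|\bm c\|^2},\qquad \sigma^2=\frac{\bar R-TT^*}{\nu}.
\]
Assume that $1/2\le\sigma^2\le V$ and that, for some fixed $\varepsilon>0$, w.h.p.
\begin{equation}\label{eq:sep}
 (1-\|\bm c\|^2)\|\tilde{\bm\xi}-T^*\bm c\|^2+(V-\sigma^2-\varepsilon)p\ge\sigma^2L_A .
\end{equation}
Then the posterior probability computed from $(\bm z,\bm t,R;\bm c)$ tends in probability to one
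for $\M_A$ if $T=0$, and for $\M_{A+B}$ if $T^2\ge\sigma^2L_B$.
\end{lem}

\begin{proof}
Let $P$ be the law of $(\bm\xi,\bm c,\bm z,\bm t,R)$. Define a second law $P^*$ as follows.
Draw $(\bm\xi,\bm c)$ as under $P$ and an independent $\bm Z^*\sim N_p(\bm0,\bm I)$. Set
\[
 \bm\eta=T^*\bm w,\qquad\bm\theta=\bm\xi-T^*\bm c+\sqrt{V-\sigma^2}\,\bm Z^*,
\]
and draw $(\bm z,\bm t,R)$ from the model \eqref{eq:dist}. By \eqref{eq:lambda} and \eqref{eq:sep},
$\lambda_A\ge L_A$ w.h.p., and $\sigma^2\lambda_B=TT^*\ge T^2$. Also $\mu$, $\log\sigma$ and
$(\lambda_A+\lambda_B)/p$ are $O_P(1)$. By local consistency, the conclusion holds under $P^*$.

It remains to show that $P$ is contiguous to $P^*$. Under both laws, $\bm z$ given
$(\bm\xi,\bm c)$ is $N_p(\bm\xi,V\bm I)$. Under $P^*$, the pair $(\bm t,R)$ is independent of
$(\bm\xi,\bm c,\bm z)$, and $\bm t\sim N(T\bm w,\sigma^2\bm G)$. Under $P$, the log ratio of the
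$P^*$-density of $\bm t$ to its $P$-density is
\[
 -\tfrac12\log\det(\sigma^2\bm G)-\tfrac12\bm\zeta'(\sigma^{-2}\bm G^{-1}-\bm I)\bm\zeta=O_P(1),
\]
because $\sigma^2=1+O(p/n)=1+O(1/q)$ and $\bm G=\bm I-\|\bm c\|^2\bm w\bm w'$.

Next, under $P$ we have $\bm t'\bm G^{-1}\bm t=TT^*+O_P(\sqrt p+q)$, and $q\le\sqrt n$. Hence
$R-\bm t'\bm G^{-1}\bm t=\nu\sigma^2+O_P(\sqrt n)$. By Stirling's formula, the density of
$\sigma^2\chi^2_\nu$ at this point is $n^{-1/2}e^{O_P(1)}$. The conditional $P$-density of $R$ is
$O(n^{-1/2})$. So the ratio of the joint densities of $P^*$ and $P$ is bounded away from zero in
$P$-probability, which gives contiguity.
\end{proof}

We also use the following form of Markov's inequality, known in coding theory as the
no-hypercompression inequality \citep{Grunwald}. If $X$ has density $\varphi$, possibly
conditionally on other variables, and $f\ge0$, then
\begin{equation}\label{eq:markov}
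 \PR\Big\{f(X)>K\varphi(X)\int f\Big\}\le1/K .
\end{equation}

\heading{preparation: non-random part}
\begin{lem}\label{lem:three}
Let $T>0$ and $\iota\in\{0,1\}$. The contribution of the set
\begin{equation}\label{eq:bad}
 \{\bm c'(\bm z-\bm\theta)\ge T/(1+\iota)\}
\end{equation}
to the integral $m_{A+B}(\bm z,T\bm w+\bm\zeta,R;-\iota\bm c)$ is at most
\[
 m_{A+B}(\bm z,\bm\zeta,R;\bm c)+m_{A+B}(\bm z,\bm\zeta,R;-\bm c).
\]
\end{lem}
\begin{proof}
Write $x=\bm c'(\bm z-\bm\theta)$. The three versions of \eqref{eq:Q} differ only in one term,
which equals $-2(\bm\eta'\bm w)(T-\iota x)$, $-2(\bm\eta'\bm w)x$ and $2(\bm\eta'\bm w)x$,
respectively. On \eqref{eq:bad} we have $|T-\iota x|\le x$. So the first likelihood is at most
the larger of the other two, for every $\bm\eta$ and $\sigma$.
\end{proof}

Suppose that Lemma \ref{lem:art} applies to all three data sets in Lemma \ref{lem:three}. They
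share the same value $m_A(\bm z,R)$. The bound in Lemma \ref{lem:three} is then $o_P(m_A)$, while
the whole integral exceeds $m_A$ w.h.p. Therefore
\begin{equation}\label{eq:noshrink}
 \mbox{the set \eqref{eq:bad} contributes a fraction $o_P(1)$ of }
 m_{A+B}(\bm z,T\bm w+\bm\zeta,R;-\iota\bm c).
\end{equation}

Finally, define
\[
 I(N,S)=\int(2\pi\sigma^2)^{-N/2}\exp\Big\{-\frac{S+n(\bar y-\mu)^2}{2\sigma^2}\Big\}\,d\Pi_1,
\]
so that $m_1=I(n,R+\|\tilde{\bm z}\|^2)$. If $\bar y=O(1)$ and $N\asymp S\asymp n$, then
\begin{equation}\label{eq:laplace}
 \log I(N,S)=-\log n-\frac N2\log\frac{2\pi eS}N+O(1).
\end{equation}
For the lower bound, integrate over a square of side $n^{-1/2}$ around $(\bar y,S/N)$. For the
upper bound, replace the density of $\Pi_1$ by $K(\sigma^K+\sigma^{-K})$, integrate exactly and
use Stirling's formula. Since $1+\log x\le x$, it follows that
\begin{equation}\label{eq:laplace2}
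 \log I(N,S)\ge-\log n-\frac N2\log2\pi-\frac S2+O(1),
 \quad\mbox{with equality if }S=N+O(\sqrt n).
\end{equation}

\heading{main part}
Assume that a prior is design-free on $\D^*(r)$ and locally consistent there at
$(p/3000,p/3000)$. Put $n=2rpq$. Let $\bm y^{(1)}\sim N_{n/2}(\bm0,\bm I)$ be pure noise on the
design $r_{ij}\equiv r$. We shall prove that, with the same prior,
\begin{equation}\label{eq:goal}
 m_{A+B}(\bm y^{(1)})\ge e^{p/100}\,m_1(\bm y^{(1)})\quad\mbox{w.h.p.}
\end{equation}

\emph{Step 1: a second sample.}
Let $\bm v\in\{0,\pm1\}^q$ have sum zero and at most one zero entry, so that
$\|\bm v\|^2\ge2q/3$. Put $\bm w=\bm v/\|\bm v\|$ and $T=\sqrt p/50$. A second sample
$\bm y^{(2)}$ on the design $r_{ij}\equiv r$ has orthonormal coordinates
$(\bm z^{(2)},\bm t^{(2)},\bm x)$, where $\bm x$ is the residual vector. Its dimension is
$n/2-p-q+1\asymp n$. Generate $\bm y^{(2)}$ by
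\[
 \bm z^{(2)}=\bm z^{(1)}+\sqrt2\,\bm d,\qquad\bm t^{(2)}=\sqrt2\,T\bm w+\bm\zeta^{(2)},
\]
where $\bm d$, $\bm\zeta^{(2)}$ and $\bm x$ are standard normal and independent of each other and
of $\bm y^{(1)}$. The pooled sample has design $r_{ij}\equiv2r$ and statistics
\[
 \bm z=\sqrt2\,\bm z^{(1)}+\bm d,\qquad \bm t=T\bm w+\bm\zeta,\qquad
 R=R^{(1)}+\|\bm d\|^2+\|\bm t^{(2)}\|^2+\|\bm x\|^2,
\]
where $\bm\zeta=(\bm t^{(1)}+\bm\zeta^{(2)})/\sqrt2$. Thus $\bm z\sim N_p(\bm0,3\bm I)$ is
independent of $\bm\zeta\sim N_{q-1}(\bm0,\bm I)$, and $R=n-p+2T^2+O_P(\sqrt n)$. Given everything
except $\bm x$, the density of $R$ is uniformly $O(n^{-1/2})$. The conditional density $\varphi$
of $\bm y^{(2)}$ given $\bm y^{(1)}$ satisfies
\begin{equation}\label{eq:phi}
 \log\varphi=-\frac p2\log2-\frac n4\log2\pi-\frac12(R-R^{(1)}-2T^2)+o_P(p).
\end{equation}

\emph{Step 2: two unbalanced designs.}
Using an independent randomization, write $\bm z=\bm\xi+\sqrt{1.1}\,\bm Z$ with independent
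$\bm\xi\sim N_p(\bm0,1.9\bm I)$ and $\bm Z\sim N_p(\bm0,\bm I)$. Let $e_i=1$ for the
$\lfloor p/4\rfloor$ largest $\xi_i$, let $e_i=-1$ for the $\lfloor p/4\rfloor$ smallest, and let
$e_i=0$ otherwise. The designs $r_{ij}=r(2\pm e_iv_j)$ belong to $\D^*(r)$. They have
$\bm C=\pm\bm c\bm w'$, where
\[
 \bm c=\frac{\|\bm v\|}{2\sqrt{pq}}\,\bm e,\qquad\|\bm e\|^2\le p/2,\qquad\|\bm c\|\le1/2 .
\]
For $k=0,\dots,70$ put
\[
 \bm z_k=\bm z-\frac{70-k}{40}\,\bm e,\qquad R_k=R+\frac{70-k}{350}\,p .
\]
Lemma \ref{lem:art}, with $V=1.1$ and $\bm\xi-(70-k)\bm e/40$ in place of $\bm\xi$, applies to
$(\bm z_k,\bm t,R_k;\bm0)$ and to $(\bm z_k,\bm\zeta,R_k;\pm\bm c)$. Indeed, in each case
\[
 0\le\sigma^2-1\le(q-1+0.201p)/\nu,\qquad \nu\ge3p-1,\qquad q/\nu\to0 .
\]
So $1\le\sigma^2\le1.07$ for large $p$. Hence \eqref{eq:sep} holds with $\varepsilon=0.01$, and
$T^2=p/2500\ge\sigma^2p/3000$.

\emph{Step 3: the marginal is almost flat.}
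Apply \eqref{eq:noshrink} with $\iota=0$. W.h.p., at least half of
$m_{A+B}(\bm z_k,\bm t,R_k;\bm0)$ comes from parameters with
\[
 \bm e'(\bm z_k-\bm\theta)<\frac{2\sqrt{pq}\,T}{\|\bm v\|}\le\frac{\sqrt6\,p}{50}<\frac p{20}.
\]
For these parameters,
\[
 \|\bm z_{k+1}-\bm\theta\|^2-\|\bm z_k-\bm\theta\|^2\le\frac p{400}+\frac p{3200}
 <\frac p{350}=R_k-R_{k+1}.
\]
So $Q$ does not increase from $k$ to $k+1$, and the likelihood does not decrease, whatever
$\sigma$ is. Using this $70$ times, and then consistency at $k=0$, we get w.h.p.
\begin{equation}\label{eq:chain}
 m_{A+B}(\bm z,\bm t,R;\bm0)\ge2^{-70}m_{A+B}(\bm z_0,\bm t,R_0;\bm0)
 \ge2^{-70}m_1(\bm z_0,R+p/5).
\end{equation}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Since
$\bm z_0=\bm z-\frac74\bm e$, the law of large numbers gives, in probability,
\[
 \frac{\|\bm z_0\|^2}p\to3-7\sqrt{1.9}\;\phi\{\Phi^{-1}(3/4)\}+\frac{49}{32}=1.465\ldots<1.47 .
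\]
By \eqref{eq:chain} and \eqref{eq:laplace2}, w.h.p.
\begin{equation}\label{eq:lower}
 \log m_{A+B}(\bm y^{(1)},\bm y^{(2)})\ge-\log n-\frac n2\log2\pi-\frac12(R+1.67p).
\end{equation}

\emph{Step 4: removing the second sample.}
The equality case of \eqref{eq:laplace2}, for sample size $n/2$, gives
\begin{equation}\label{eq:half}
 \log m_1(\bm y^{(1)})=-\log n-\frac n4\log2\pi-\frac12(R^{(1)}+p)+o_P(p).
\end{equation}
By Tonelli's theorem,
$m_{A+B}(\bm y^{(1)})=\int m_{A+B}(\bm y^{(1)},\bm y^{(2)})\,d\bm y^{(2)}$. Apply \eqref{eq:markov}
conditionally on $\bm y^{(1)}$, and insert \eqref{eq:phi}, \eqref{eq:lower} and \eqref{eq:half}.
The terms in $n$, $R$ and $R^{(1)}$ cancel, leaving
\[
 \log\frac{m_{A+B}(\bm y^{(1)})}{m_1(\bm y^{(1)})}\ge\frac p2(\log2-0.67-0.0008)+o_P(p).
\]
The coefficient of $p$ exceeds $0.011$, which proves \eqref{eq:goal}.

\emph{Parts \ref{main1} and \ref{main2}.}
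The design $r_{ij}\equiv r$ belongs to $\D(r)$, so \eqref{eq:goal} contradicts local consistency
on $\D(r)$ under $\M_1$. This proves part \ref{main1}.

Now let the prior be proper. Let $W$ be the residual sum of squares of $\bm y^{(1)}$ in
$\M_{A+B}$, and let $N=n/2-p-q+2$, so that $W=N+O_P(\sqrt n)$. Integrate $m_{A+B}(\bm y^{(1)})$
over $(\tilde{\bm z}^{(1)},\bm t^{(1)})$, with the grand mean and the residual vector fixed.
By \eqref{eq:proper} the result is $\omega_{A+B}I(N,W)$, where $I$ refers to sample size $n/2$.
The integrated coordinates are standard normal. So \eqref{eq:markov} and the equality case of
\eqref{eq:laplace2} give
\[
 \log m_{A+B}(\bm y^{(1)})\le-\log n-\frac n4\log2\pi
 -\frac12\big(W+\|\bm t^{(1)}\|^2+\|\tilde{\bm z}^{(1)}\|^2\big)+o_P(p).
\]
By \eqref{eq:half}, the right side is $\log m_1(\bm y^{(1)})+o_P(p)$. This contradicts
\eqref{eq:goal} and proves part \ref{main2}.

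\emph{Part \ref{main3}.}
Fix linear coordinates for the effects in each model. Let $\bm X_\gamma$ be the model matrix,
including the column for $\mu$, of a design in $\D(r)$ of size $n$. Let $\bm H_\gamma$ be the value
of $\bm X_\gamma'\bm X_\gamma$ at the design $r_{ij}\equiv r$. Then
$\bm H_\gamma\le\bm X'_\gamma\bm X_\gamma\le3\bm H_\gamma$. Give $\Pi_\gamma$ the density
\[
 e^{-5p|\gamma|}\{\det\bm H_\gamma/(rpq)\}^{1/2}(2\pi\sigma^2)^{-(d_\gamma-1)/2}\sigma^{-2},
\]
where $|\gamma|$ is the number of factors in $\M_\gamma$. Integration shows that, up to a factor
common to all models, $m_\gamma$ equals $e^{-5p|\gamma|}W_\gamma^{-(n-1)/2}$ times a number in
$[3^{-p},1]$.

Consider the pairs in Appendix \ref{app:A}, and put
$Y=\frac{n-1}2\log(W_\gamma/W_{\gamma'})$. In case (a), $d\le2p$ and \eqref{eq:nu} give $Y\le3p$
w.h.p. Hence $\log(m_{\gamma'}/m_\gamma)\le(\log3-2)p\to-\infty$. In case (b), $\lambda\ge K_0p$.
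Since $n\ge2p$, w.h.p.
\[
 Y\ge\frac n4\log\Big(1+\frac{K_0p}{2n}\Big)\ge\frac p2\log\Big(1+\frac{K_0}4\Big).
\]
This exceeds $12p$ for a large absolute constant $K_0$, and then
$\log(m_{\gamma'}/m_\gamma)\ge(2-\log3)p\to\infty$. \qed

\section{Proof of Theorem \ref{thm:exact}}
\label{app:C}
The assumptions imply $\bar r\to\infty$, so $p=o(n)$.

\heading{part \ref{ex1}}
Suppose that such a prior exists. Choose $s\in(b/2,s_*)$ with $u=u(s)\ge a$, and let $x$ be as in
\eqref{eq:param}. Since $(u-s)^2=\kappa(s)$, \eqref{eq:param} gives $u<x$ and
\begin{equation}\label{eq:tangent}
 \log(1+x^2)-u^2=2s(x-u)>b(x-u).
\end{equation}
We shall prove the opposite inequality.

\emph{Step 1: the designs.}
Let $\bm v$ and $\bm w$ be as in Appendix \ref{app:B}, and put
$\ell=\bar r\rho\sqrt q/\|\bm v\|$. Then $\ell\to\infty$ and $\bar r/\ell\to\infty$. Take the
numbers $\ell\,\Phi^{-1}\{i/(p+1)\}$, $i\le p$, truncate them at $\pm\bar r/2$, and round them
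toward zero. Draw $\bm\Xi\sim N_p(\bm0,\bm I)$, and arrange these integers into a vector $\bm e$
ordered in the same way as $\bm\Xi$. Put $\bm f=\bm e/\ell$. Then
\[
 \bm1_p'\bm f=0,\qquad\|\bm f\|^2\le p,\qquad\|\bm f-\bm\Xi\|^2=o_P(p).
\]
The first statement holds by symmetry. The second follows from Jensen's inequality, because
$(\Phi^{-1})^2$ is convex and $i/(p+1)$ is the mean of the $i$th uniform order statistic. The third
holds because the empirical quantile functions of both vectors converge to $\Phi^{-1}$ in $L^2$.
The designs $r_{ij}=\bar r\pm e_iv_j$ have $\bm C=\pm\bm c\bm w'$ with
$\bm c=\rho\bm f/\sqrt p$. They therefore belong to $\mathcal E(\bar r,\rho)$.

Fix $\varepsilon>0$ and an integer $J\ge1$. Put
\[
 V=1+\varepsilon,\qquad b_1=b+\varepsilon,\qquad T=b_1\rho\sqrt p,\qquad h=(x-u)/J .
\]
Let $\bm Z$ and $\bm\zeta$ be standard normal and let $R\sim N(n,n)$, all independent of each
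other and of $\bm\Xi$. For $k=0,\dots,J$ define
\[
 \bm z_k=x\bm\Xi-(J-k)h\bm f+\sqrt V\bm Z,\qquad R_k=R+(J-k)(hb_1+2h^2)p,\qquad
 \bm t=T\bm w+\bm\zeta .
\]
Lemma \ref{lem:art} applies to $(\bm z_k,\bm t,R_k;-\bm c)$, to $(\bm z_k,\bm\zeta,R_k;\pm\bm c)$
and to $(\bm z_k,\bm\zeta,R_k;\bm0)$. Indeed, $\sigma^2\to1$, $\|\bm c\|\to0$, $b_1>b$, and
$\|x\tilde{\bm\Xi}-(J-k)h\bm f\|^2/p\to(u+kh)^2\ge a^2$ in probability.

By \eqref{eq:laplace} and the mean value theorem, for $N=n+O(p)$ and $S=R+O_P(p)$,
\begin{equation}\label{eq:expand}
 \log\frac{I(N,S)}{I(n,R)}=\frac{n-N}2\log2\pi-\frac{S-R}2+o_P(p).
\end{equation}

\emph{Step 2: the marginal $m_A$ decreases slowly.}
Fix $k<J$ and consider the integral $m_{A+B}(\bm z_k,\bm t,R_k;-\bm c)$. Let
\[
 \Delta=\|\tilde{\bm z}_k-\tilde{\bm\theta}\|^2+\|\bm\eta\|^2,\qquad K=2(x^2+V+1).
\]
Since $\|\bm t\|=o_P(\sqrt p)$, w.h.p. every parameter with $\Delta>Kp$ satisfies
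\[
 Q-R_k-n(\bar y-\mu)^2\ge(1-\rho)\Delta-2\|\bm t\|\sqrt\Delta\ge Kp/2 .
\]
By \eqref{eq:proper}, these parameters contribute at most $\omega_{A+B}I(n,R_k+Kp/2)$.
By consistency, the whole integral is w.h.p. at least $I(n,R_k+\|\tilde{\bm z}_k\|^2)$, where
$\|\tilde{\bm z}_k\|^2\le(x^2+V)p+o_P(p)$. By \eqref{eq:expand}, the set $\{\Delta>Kp\}$ thus
contributes a fraction $o_P(1)$.

Combine this with \eqref{eq:noshrink} for $\iota=1$. W.h.p., at least half of the integral comes
from parameters with
\[
 \Delta\le Kp,\qquad\bm f'(\bm z_k-\bm\theta)<b_1p/2 .
\]
For these parameters, changing the data from $(\bm z_k,\bm t,R_k;-\bm c)$ to
$(\bm z_{k+1},\bm\zeta,R_{k+1};\bm0)$ changes $Q$ by
\begin{multline*}
 -(hb_1+2h^2)p+2h\bm f'(\bm z_k-\bm\theta)+h^2\|\bm f\|^2
 +2(\bm\eta'\bm w)\{T-\bm c'(\bm z_k-\bm\theta)\}\\
 \le-h^2p+2\sqrt K(b_1+\sqrt K)\rho p ,
\end{multline*}
which is negative for large $p$. Using consistency at both data sets, we get w.h.p.
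\[
 m_A(\bm z_{k+1},R_{k+1})\ge m_{A+B}(\bm z_{k+1},\bm\zeta,R_{k+1};\bm0)
 \ge\tfrac12m_{A+B}(\bm z_k,\bm t,R_k;-\bm c)\ge\tfrac12m_A(\bm z_k,R_k).
\]
Also $m_A(\bm z_0,R_0)\ge m_1(\bm z_0,R_0)$ w.h.p., and $\|\tilde{\bm z}_0\|^2=(u^2+V)p+o_P(p)$.
Hence, by \eqref{eq:expand},
\begin{equation}\label{eq:low2}
 \log\frac{m_A(\bm z_J,R)}{I(n,R)}\ge-\frac p2\{u^2+V+(x-u)(b_1+2h)\}+o_P(p).
\end{equation}

\emph{Step 3: total mass.}
Given $\bar y$ and $R$, the vector $\tilde{\bm z}_J$ is $N_{p-1}(\bm0,(x^2+V)\bm I)$.
By \eqref{eq:proper}, the integral of $m_A$ over $\tilde{\bm z}$ is $\omega_AI(n-p+1,R)$.
So \eqref{eq:markov} and \eqref{eq:expand} give
\[
 \log\frac{m_A(\bm z_J,R)}{I(n,R)}\le-\frac p2\{1+\log(x^2+V)\}+o_P(p).
\]
Comparison with \eqref{eq:low2} yields $1+\log(x^2+V)\le u^2+V+(x-u)(b_1+2h)$. Letting
$\varepsilon\to0$ and $J\to\infty$ contradicts \eqref{eq:tangent}.

\heading{part \ref{ex2}}
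By invariance, take the true values to be $\mu=0$ and $\sigma=1$. Consider any sequence of designs
and separated parameters with $\lambda_A+\lambda_B=O(p)$. By \eqref{eq:lambda},
$\|\bm\eta\|^2=O(p)$, and after passing to a subsequence $\|\tilde{\bm\theta}\|/\sqrt p\to x<\infty$.
Here $x=0$ if the row effect is absent, and $x\ge a$ if it is present. If the column effect is
present, then $\|\bm\eta\|\ge\varrho$. Note that $\varrho\to\infty$ and $\varrho^2=o(p)$.

Put
\[
 S_g=R+\frac{\|\tilde{\bm z}\|^2}{1+g},\qquad\bm t_g=\bm t+\frac{\bm C'\bm z}{1+g},\qquad
 \bm G_g=\bm G+\frac{\bm C'\bm C}{1+g}.
\]
Let $\pi$ be the prior of $g$, and let $\pi^*$ be its posterior under $\M_A$. Integrating the
likelihood over $\bm\theta$ and $\sigma^2$ gives
\[
 \frac{m_A}{m_1}=\int(1+g)^{-\frac{p-1}2}\Big(\frac{S_0}{S_g}\Big)^{\frac{n-1}2}\pi(dg),\qquad
 \frac{m_{A+B}}{m_A}=\int D_g\,\pi^*(dg),\qquad\frac{m_B}{m_1}=D_0,
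\]
where
\[
 D_g=E\exp\{(X/S_g)^{1/2}\bm\delta'\bm t_g-\bm\delta'\bm G_g\bm\delta/2\}.
\]
The expectation is over independent $X\sim\chi^2_{n-1}$ and $\bm\delta$ uniform on the sphere of
radius $\varrho$. Uniformly in $g\ge0$, we have $S_g/n\to1$ in probability,
$(1-\rho^2)\bm I\le\bm G_g\le\bm I$, and
\begin{equation}\label{eq:tg}
 \bm t_g=\bm G_g\bm\eta+\frac{\bm C'\bm\theta}{1+g}+O_P(1),\qquad
 \|\bm C'\bm\theta\|\le\{x+o(1)\}\frac\varrho b .
\end{equation}

\emph{Step 1: the row effect.}
We have $\|\tilde{\bm z}\|^2/p\to1+x^2$ in probability. So the logarithm of the integrand in
$m_A/m_1$ is, uniformly in $g$,
\[
 \frac p2(1+x^2)\frac g{1+g}-\frac{p-1}2\log(1+g)+o_P(p).
\]
The right side of \eqref{eq:gig} integrates to $\exp\{p\kappa/2+o(p)\}$, where $\kappa=\kappa(s)>0$.
Hence the integrand times $\pi_s(g)$ equals
\[
 \exp\Big[\frac p2\Big\{\frac{x^2g}{1+g}-s^2g-\kappa\Big\}+o_P(p)\Big].
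\]
The function in braces is concave, with unique maximizer $1+g=\max(1,x/s)$ and maximum
\[
 \Lambda_1=(x-s)_+^2-\kappa .
\]
In case (II), the atom at $g_0$ contributes $\exp\{p\Lambda_0/2+o_P(p)\}$, where
\[
 \Lambda_0=\frac{(1+x^2)g_0}{1+g_0}-\log(1+g_0)\le g_0x^2 .
\]
So $(2/p)\log(m_A/m_1)$ converges in probability to $\Lambda_1$ in case (I), and to
$\max(\Lambda_0,\Lambda_1)$ in case (II). The limit is negative if $x=0$. It is positive if
$x\ge a$, because $u(s)<a$ in case (I), and $\Lambda_0\ge g_0-\log(1+g_0)$ in case (II).

Fix $s_1<b/2$ with $s_1>s$ in case (I), and with $s_1>u(s)/(1-\sqrt{g_0})$ in case (II).
We claim that, for some $\varepsilon>0$, w.h.p.
\begin{equation}\label{eq:post}
 \pi^*\{g:x/(1+g)>s_1\}\le e^{-\varepsilon p}.
\end{equation}
The set is empty unless $x>s_1$. If $x>s_1$, it is a bounded interval at positive distance from
the maximizer $g=x/s-1$, which settles the continuous part. In case (II) we then also have
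$(x-s)^2>(\sqrt{g_0}\,x+\sqrt\kappa)^2\ge g_0x^2+\kappa$. So $\Lambda_1>\Lambda_0$, and the atom
has exponentially small posterior mass.

\emph{Step 2: the column effect.}
Uniformly in $g$,
\begin{equation}\label{eq:Dg}
 \log D_g=\{1+o_P(1)\}\varrho\|\bm t_g\|-\{1/2+o_P(1)\}\varrho^2 .
\end{equation}
For the upper bound, use the Gaussian concentration inequality
$E\exp(y\sqrt X)\le\exp(y\sqrt n+y^2/2)$ for $y\ge0$, together with
$\sup_g\varrho\|\bm t_g\|=o_P(p)$. For the lower bound, restrict the expectation to
$X\ge(1-\varepsilon')n$ and $\bm\delta'\bm t_g\ge(1-\varepsilon')\varrho\|\bm t_g\|$. For each
$\varepsilon'>0$ this event has probability bounded away from zero, since $q$ is fixed.

In particular $\sup_g|\log D_g|=o_P(p)$, so both $m_{A+B}/m_A$ and $m_B/m_1$ are $e^{o_P(p)}$.
By Step 1, the posterior concentrates on $\{\M_1,\M_B\}$ if the row effect is absent, and on
$\{\M_A,\M_{A+B}\}$ if it is present.

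Now let $x/(1+g)\le s_1$, and recall that $s_1/b<1/2$. By \eqref{eq:tg},
\[
 \|\bm t_g\|\le\{s_1/b+o_P(1)\}\varrho\ \mbox{ if }\bm\eta=\bm0,\qquad
 \|\bm t_g\|\ge\{1-s_1/b-o_P(1)\}\varrho\ \mbox{ if }\|\bm\eta\|\ge\varrho .
\]
By \eqref{eq:Dg}, uniformly over these $g$, $D_g$ tends to $0$ in the first case and to $\infty$
in the second. By \eqref{eq:post} and $\sup_g|\log D_g|=o_P(p)$, the ratio $m_{A+B}/m_A$ has the
same limits. If the row effect is absent, then $x=0$, so $g=0$ is among these values and $m_B/m_1$
also has the same limits. The posterior therefore concentrates on the true model. \qed

\begin{thebibliography}{99}
\bibitem[Arellano and Bonhomme(2009)]{ArellanoBonhomme}
Arellano, M. and Bonhomme, S. (2009). Robust priors in nonlinear panel data models.
\emph{Econometrica} \textbf{77} 489--536.

\bibitem[Baraud(2002)]{Baraud}
Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection.
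\emph{Bernoulli} \textbf{8} 577--606.

\bibitem[Berger et al.(2003)]{BGM}
Berger, J. O., Ghosh, J. K. and Mukhopadhyay, N. (2003). Approximations and consistency of Bayes
factors as model dimension grows. \emph{J. Statist. Plann. Inference} \textbf{112} 241--258.

\bibitem[Chamberlain and Moreira(2009)]{ChamberlainMoreira}
Chamberlain, G. and Moreira, M. J. (2009). Decision theory applied to a linear panel data model.
\emph{Econometrica} \textbf{77} 107--133.

\bibitem[Efron and Morris(1971)]{EfronMorris}
Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators.
Part I: The Bayes case. \emph{J. Amer. Statist. Assoc.} \textbf{66} 807--815.

\bibitem[Gelman(2005)]{Gelman}
Gelman, A. (2005). Analysis of variance: why it is more important than ever.
\emph{Ann. Statist.} \textbf{33} 1--53.

\bibitem[Gr\"unwald(2007)]{Grunwald}
Gr\"unwald, P. D. (2007). \emph{The Minimum Description Length Principle}. MIT Press.

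\bibitem[Hahn et al.(2018)]{Hahn}
Hahn, P. R., Carvalho, C. M., Puelz, D. and He, J. (2018). Regularization and confounding in linear
regression for treatment effect estimation. \emph{Bayesian Anal.} \textbf{13} 163--182.

\bibitem[Kowal and Lee(2026)]{KowalLee}
Kowal, D. R. and Lee, I. (2026). Priors and parameterizations for Bayesian regression with
categorical variables and interactions. arXiv:2610.36017.

\bibitem[Linero(2021)]{Linero}
Linero, A. R. (2021). In nonparametric and high-dimensional models, Bayesian ignorability is an
informative prior. arXiv:2111.05137.

\bibitem[Maruyama(2009)]{Maruyama}
Maruyama, Y. (2009). A Bayes factor with reasonable model selection consistency for ANOVA model.
arXiv:0906.4329.

\bibitem[Maruyama and George(2011)]{MaruyamaGeorge}
Maruyama, Y. and George, E. I. (2011). Fully Bayes factors with a generalized $g$-prior.
\emph{Ann. Statist.} \textbf{39} 2740--2765.

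\bibitem[Moreno et al.(2010)]{Moreno}
Moreno, E., Gir\'on, F. J. and Casella, G. (2010). Consistency of objective Bayes factors as the
model dimension grows. \emph{Ann. Statist.} \textbf{38} 1937--1952.

\bibitem[Mundlak(1978)]{Mundlak}
Mundlak, Y. (1978). On the pooling of time series and cross section data.
\emph{Econometrica} \textbf{46} 69--85.

\bibitem[Pe\~na and Berger(2017)]{PenaBerger}
Pe\~na, V. and Berger, J. O. (2017). Restricted type II maximum likelihood priors on regression
coefficients. arXiv:1711.08072.

\bibitem[Ritov et al.(2014)]{Ritov}
Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of
complex, high-dimensional models: Can it be CODA? \emph{Statist. Sci.} \textbf{29} 619--639.

\bibitem[Robins and Ritov(1997)]{RobinsRitov}
Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic
theory for semi-parametric models. \emph{Stat. Med.} \textbf{16} 285--319.

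\bibitem[Rouder et al.(2012)]{Rouder}
Rouder, J. N., Morey, R. D., Speckman, P. L. and Province, J. M. (2012). Default Bayes factors for
ANOVA designs. \emph{J. Math. Psych.} \textbf{56} 356--374.

\bibitem[Stone(1979)]{Stone}
Stone, M. (1979). Comments on model selection criteria of Akaike and Schwarz.
\emph{J. Roy. Statist. Soc. Ser. B} \textbf{41} 276--278.

\bibitem[Wang and Maruyama(2016)]{WangMaruyama}
Wang, M. and Maruyama, Y. (2016). Consistency of Bayes factor for nonnested model selection when
the model dimension grows. \emph{Bernoulli} \textbf{22} 2080--2100.

\bibitem[Wang and Sun(2012)]{WangSun}
Wang, M. and Sun, X. (2012). Bayes factor consistency for unbalanced ANOVA models.
arXiv:1204.1567.

\bibitem[Zellner(1986)]{Zellner}
Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with
$g$-prior distributions. In \emph{Bayesian Inference and Decision Techniques} 233--243.
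North-Holland.
\end{thebibliography}

\end{document}
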